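\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{as}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_\mathrm{ref}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{On the stabilizability of semilinear infinite-dimensional cascades\\ without the linear non-resonance condition}
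\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a globally asymptotically stable semilinear system, with exponentially stable linearization, whose output drives a skew-adjoint system with pure point spectrum. Both may be infinite-dimensional, and the linearization of the cascade need not be controllable. We prove that the cascade is globally asymptotically stabilizable by a smooth, arbitrarily small, static time-varying feedback if and only if it is locally asymptotically controllable with small inputs. This property is equivalent to a nonlinear Hautus test if the driven system is finite-dimensional, and also if the nonlinearities are analytic and zero is not an eigenvalue of the driven system. If the driven system is finite-dimensional and the driving system is uniformly stable and attractive on bounded sets, a Lipschitz almost periodic feedback gives uniform global asymptotic stability, whereas a periodic stabilizer may not exist. Applications to a rotating beam and to a wave equation with a moving source are given.
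\end{abstract}

\section{Introduction}

Forwarding is a standard way of stabilizing a cascade in which a stable controlled system drives a neutrally stable one. It was developed for ordinary differential equations in \cite{MazPra96} and has since been applied to partial differential equations, either linear \cite{TerAnd20,Nat21,DavLis26} or nonlinear \cite{MarBri21,VanBri23}. Our starting point is the paper of Vanspranghe, Brivadis and Paunonen \cite{VBP23} on cascades of the form
\begin{subequations}\label{eq:cascade}
\begin{align}
\dot x &= Ax + f(x) + g(x)u, \label{eq:x}\\
\dot z &= Sz + Cx + h(x), \label{eq:z}
\end{align}
\end{subequations}
with $S$ skew-adjoint. They construct an invariant graph $z=\M(x)$ by solving a nonlinear Sylvester equation. They then show that $u=g(x)^*\d\M(x)^*[z-\M(x)]$ is globally stabilizing when $z$ is finite-dimensional and $\d\M(0)g(0)$ is onto.

This range condition concerns only the linearization at the origin. To our knowledge, all forwarding results for infinite-dimensional systems rest on a linear condition of this kind. Such conditions fail in natural situations. The axial vibrations of a rotating beam are driven by the square of the angular velocity, so the linearization does not see them. An eigenvalue of $S$ whose multiplicity exceeds the number of inputs always violates the linear test. In these cases the nonlinear terms decide whether stabilization is possible.

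We determine which cascades \eqref{eq:cascade} can be stabilized with small inputs. Throughout, \eqref{eq:x} is globally asymptotically stable for $u=0$ and has an exponentially stable linearization. The operator $S$ may be unbounded and has pure point spectrum, and the linear Sylvester equation has a bounded solution (Assumptions~\ref{as:x} and~\ref{as:z}). The results are as follows.
\begin{itemize}
\item Local asymptotic controllability with small inputs is equivalent to global stabilizability by a smooth, arbitrarily small, static time-varying feedback (Theorem~\ref{th:main}). The feedback does not involve $\M$, and it depends on $x$ only through a cut-off. Stability is uniform in the initial time, but attractivity need not be.
\item If $z$ is finite-dimensional and the free $x$-dynamics is uniformly stable and attractive on bounded sets, a Lipschitz almost periodic feedback gives uniform global asymptotic stability (Theorem~\ref{th:uniform}). ``Almost periodic'' cannot be replaced by ``periodic'', even for polynomial systems (Proposition~\ref{prop:periodic}).
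\item Stabilizability can be tested one mode of $S$ at a time if $z$ is finite-dimensional (Theorem~\ref{th:finite}). The same holds in any dimension if $f,g,h$ are analytic and either $S$ is injective or the system is odd (Theorem~\ref{th:analytic}). In these analytic cases, the cascade is stabilizable exactly when each mode is excited by some term of its Volterra series, of whatever order. For the other analytic cascades we give a sufficient condition.
\end{itemize}

Several ideas are borrowed. Linearizing around a closed excursion, rather than around the equilibrium, is Coron's return method \cite{Cor92}. Time-varying stabilization of controllable finite-dimensional systems goes back to \cite{SonSus80,Cor92,Cor95}; see also \cite{ZuyGru19}. Alternating between overlapping regions is in the spirit of \cite{SonSus80}. The use of power series and of the free rotation to reach missed directions comes from \cite{CorCre04,CerCre09}. Our cone arguments are related to Brammer's criterion for positive controls \cite{Bra72} and to the saturation technique of \cite{JurKup81}.

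The closest stabilization result that we know for a partial differential equation is that of Coron, Rivas and Xiang \cite{CorRiv17}. It concerns Korteweg--de Vries equations with finitely many uncontrollable modes, which are reached at second order, and it gives local exponential stability. That equation is not a cascade. Here the cascade structure allows global results, infinitely many uncontrollable modes and excitation at any order, but we obtain no decay rate.

\paragraph*{Organization of the paper}
Section~\ref{sec:pulses} studies the response of the cascade to inputs with compact support. The feedback laws are built in Section~\ref{sec:stab}, and the spectral tests are proved in Section~\ref{sec:test}. Section~\ref{sec:reg} gives a consequence for output regulation, and Section~\ref{sec:flex} contains the applications.

\paragraph*{Notation}
Norms and scalar products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the supremum norm in time. We write $\L(E_1,E_2)$ for the bounded linear operators, $\d f$ for the Fr\'echet differential, and $\C_c^\infty$ for the smooth $U$-valued functions with compact support in $(0,+\infty)$. ``Locally Lipschitz'' means Lipschitz on bounded sets.

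\section{Response of the cascade to pulses}\label{sec:pulses}

Let $X$, $U$ and $Y$ be real Hilbert spaces, and let $A$ generate a strongly continuous semigroup on $X$. The maps $f:X\to X$, $g:X\to\L(U,X)$ and $h:X\to Y$ are locally Lipschitz, with $f(0)=0$ and $h(0)=0$. The operator $C$ belongs to $\L(\D(A),Y)$, and $S:\D(S)\to Y$ is skew-adjoint. A \emph{mode} of frequency $\omega\geq0$ is a nonzero $\psi\in\D(S^2)$ such that $S^2\psi=-\omega^2\psi$. The following assumptions are in force throughout.

\begin{as}[Stability of the $x$-subsystem]\label{as:x}
The semigroup $\{e^{tA}\}_{t\geq0}$ is exponentially stable, and $f$ is $\C^1$ near $0$ with $\d f(0)=0$. Every solution to $\dot x=Ax+f(x)$ is global and tends to $0$.
\end{as}

\begin{as}[The $z$-subsystem]\label{as:z}
The space $Y$ is separable and has an orthonormal basis of modes. The operator $\M_0x\triangleq-\int_0^{+\infty}e^{-tS}Ce^{tA}x\,\d t$, $x\in\D(A)$, extends to $\M_0\in\L(X,Y)$.
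\end{as}

The operator $\M_0$ solves $\M_0A=S\M_0+C$. It is bounded if $C$ is bounded or admissible, and also, after an integration by parts, if $S$ is bounded. In particular, both assumptions hold in the setting of \cite[Section 3]{VBP23} when $Y$ is finite-dimensional. Solutions are mild solutions: $x$ solves \eqref{eq:x}, and $\eta\triangleq z-\M_0x$ solves
\begin{equation}\label{eq:eta}
\dot\eta=S\eta+H(x,u),\qquad H(x,u)\triangleq h(x)-\M_0[f(x)+g(x)u].
\end{equation}

By Assumption~\ref{as:z}, each function $t\mapsto\langle w,e^{tS}y\rangle$ is almost periodic. Dirichlet's approximation theorem and a diagonal argument provide times $\tau_n\to+\infty$ such that
\begin{equation}\label{eq:rec}
e^{\tau_nS}\to I\quad\text{strongly}.
\end{equation}

\begin{lem}[Incremental estimates]\label{lem:est}
There exist $\rho,\mu>0$ and $c\geq1$ with the following property. Consider two solutions whose inputs are bounded by $\rho$ and whose $x$-components have norm at most $\rho$ at time $s$. They exist for all $t\geq s$, and their difference $[\tilde x,\tilde z,\tilde u]$ satisfies
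\begin{align}
\|\tilde x(t)\|&\leq ce^{-\mu(t-s)}\|\tilde x(s)\|+c\mu\int_s^te^{-\mu(t-\tau)}\|\tilde u(\tau)\|\,\d\tau,\label{eq:E1}\\
\|\tilde z(t)-e^{(t-s)S}\tilde z(s)\|&\leq c\|\tilde x(s)\|+c\|\tilde u\|_{L^1(s,t)}.\label{eq:E2}
\end{align}
\end{lem}

The proof is in Appendix~\ref{sec:app}. We fix these constants. One of the two solutions will often be the zero solution.

A \emph{pulse} is an input $u\in\C_c^\infty$ with $\|u\|_\infty\leq\rho/c$. Let $[x_u,z_u]$ be the corresponding solution starting from the origin at time $0$. Then $\|x_u\|_\infty\leq c\|u\|_\infty\leq\rho$, and $x_u$ decays exponentially. We define the \emph{net effect} and the \emph{size} of $u$ by
\begin{equation}\label{eq:J}
J(u)\triangleq\lim_{t\to+\infty}e^{-tS}z_u(t)=\int_0^{+\infty}e^{-tS}H(x_u,u)\,\d t,\qquad |u|_*\triangleq\max\{\|u\|_\infty,\|z_u\|_\infty\}.
\end{equation}
By \eqref{eq:E2}, we have $\|z_u\|_\infty\leq c\|u\|_{L^1}$ and
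\begin{equation}\label{eq:Jest}
\|J(u)-J(u')\|\leq c\|u-u'\|_{L^1},\qquad \|J(u)-e^{-tS}z_u(t)\|\leq c\|x_u(t)\|,
\end{equation}
the latter for $t$ beyond the support of $u$. Let
\begin{equation}
\Rc_\eps\triangleq\overline{\{J(u):u\text{ is a pulse},\ |u|_*\leq\eps\}}.
\end{equation}
This set lies in the closed ball of radius $\eps$. Delaying a pulse by $\tau$ preserves its size and multiplies $J(u)$ by $e^{-\tau S}$. By \eqref{eq:rec}, $\Rc_\eps$ is therefore invariant under the whole group $\{e^{tS}\}_{t\in\R}$.

\begin{defi}
The cascade is \emph{pulse-controllable} if $\Rc_\eps$ is a neighborhood of $0$ in $Y$ for every $\eps>0$.
\end{defi}

\begin{lem}[Concatenation]\label{lem:chain}
Let $w_1,\dots,w_m\in\Rc_\eps$ and suppose that $\|w_1+\dots+w_j\|\leq b$ for all $j<m$, where $b\geq0$. Then $w_1+\dots+w_m\in\Rc_{\eps'}$ for every $\eps'>b+\eps$.
\end{lem}

\begin{proof}
Let $u,u'$ be pulses and let $u''\triangleq u+u'(\cdot-\tau)$, with $\tau$ beyond the support of $u$. By \eqref{eq:E2},
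\[
\|z_{u''}(t)-e^{(t-\tau)S}z_u(\tau)-z_{u'}(t-\tau)\|\leq c\|x_u(\tau)\|,\qquad t\geq\tau.
\]
Along $\tau=\tau_n$, we obtain $J(u'')\to J(u)+J(u')$ and $\limsup|u''|_*\leq\max\{|u|_*,\|J(u)\|+|u'|_*\}$. Approximate each $w_j$ by the net effect of a pulse and argue by induction.
\end{proof}

The next lemma provides the excursions around which we shall linearize. For $0<\delta<\rho/c$, let $D_\delta$ be the set of all derivatives
\[
d=\frac{\d}{\d\alpha}J(p+\alpha v)\Big|_{\alpha=0}
\]
that exist, where $v\in\C_c^\infty$ and $p$ is a pulse such that $|p|_*\leq\delta$ and $-J(p)\in\Rc_\delta$.

\begin{lem}[Probes]\label{lem:probe}
If the cascade is pulse-controllable, then the span of $D_\delta$ is dense in $Y$.
\end{lem}

\begin{proof}
Choose $\eps>0$ so small that $\Rc_\delta$ contains the closed ball of radius $3c^2\eps$; in particular $3c^2\eps\leq\delta$. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,+\infty)$. Given a pulse $u$ with $|u|_*\leq\eps$, set $p_s(t)\triangleq\vartheta(t-s)u(t)$. Then $p_{-1}=0$, and $p_s=u$ for large $s$. Applying \eqref{eq:E2} from time $\max\{s,0\}$ gives $|p_s|_*\leq\eps+c^2\eps+c\eps\leq3c^2\eps$. Hence $|p_s|_*\leq\delta$ and $-J(p_s)\in\Rc_\delta$.

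The curve $s\mapsto J(p_s)$ is Lipschitz with values in a Hilbert space. It is thus differentiable almost everywhere and is the integral of its derivative. Since $\|p_{s+\alpha}-p_s-\alpha\partial_sp_s\|_{L^1}=O(\alpha^2)$, it follows from \eqref{eq:Jest} that this derivative belongs to $D_\delta$. So the closed span of $D_\delta$ contains $J(u)$. It therefore contains $\Rc_\eps$, which is a neighborhood of $0$.
\end{proof}

\section{Stabilization of cascade systems}\label{sec:stab}

We first show that an affine periodic feedback can imitate linear damping on finitely many modes, up to a small additive error. The estimate must hold from \emph{every} starting time, because cut-offs will switch this feedback on and off at times that we do not control. Set $K\triangleq25c^2$.

\begin{prop}[Approximate damping]\label{prop:damp}
Suppose that the cascade is pulse-controllable. Let $P$ be the orthogonal projection onto a finite-dimensional $S$-invariant subspace $F\subset\D(S)$. Let $R\geq1$ and $0<\delta\leq\rho/(2c)$. There exist $T\geq1$, $\lambda\in(0,1/T]$ and smooth $T$-periodic maps $a:\R\to U$ and $L:\R\to\L(Y,U)$, vanishing near $T\Z$, such that $\|a(t)\|+R\|L(t)\|\leq2\delta$ and the following holds.

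Let $\delta\leq\beta\leq\rho$ and $0\leq\lambda(t-s)\leq5$. Every solution on $[s,t]$ with input $u=a+Lz$, along which $\|x\|\leq\beta$ and $\|z\|\leq R$, satisfies
\begin{equation}\label{eq:shadow}
E(s,t)\triangleq\|z(t)-e^{(t-s)(S-\lambda P)}z(s)\|\leq K\beta.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: Construction.} Approximating an orthonormal basis of $F$ by means of Lemma~\ref{lem:probe}, we find $d_1,\dots,d_m\in D_\delta$ and $\ell_1,\dots,\ell_m\in F$ such that
\begin{equation}\label{eq:approxP}
\Big\|\sum_{i=1}^m\langle\cdot,\ell_i\rangle d_i-P\Big\|\leq\frac{\delta}{5R}.
\end{equation}
Let $p_i,v_i$ be the functions that define $d_i$. These data are now fixed, and $\kappa\in(0,1]$ is a small parameter. The symbols $O$ and $o$ refer to $\kappa\to0$. They are uniform with respect to the solution, to $\beta$ and to the choices made below.

For each $\kappa$, choose pulses $q_i$ with $|q_i|_*\leq\delta$ and $\|J(p_i)+J(q_i)\|\leq\kappa^2$. Choose smooth scalar functions $b_i$ with $|b_i(t)-\langle z_{p_i}(t),e^{tS}\ell_i\rangle|\leq\kappa$ on the support of $v_i$. Let $(0,\tau^\circ)$ contain the supports of all $p_i,v_i,q_i$. By \eqref{eq:rec}, there is $\tau\geq\tau^\circ+1$ such that $c\rho e^{-\mu(\tau-\tau^\circ)}\leq\kappa^2$ and
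\begin{equation}\label{eq:return}
\|(e^{j\tau S}-I)w\|\leq\kappa^2\quad\text{for }|j|\leq2m\text{ and }w\in\{\ell_i,d_i,J(q_i):1\leq i\leq m\}.
\end{equation}
Set $T\triangleq2m\tau$ and $\lambda\triangleq\kappa/T$. Each period consists of $m$ \emph{rounds}, and each round of two \emph{stages} of length $\tau$. In terms of the time $t\in[0,\tau]$ elapsed in the stage, the input in the two stages of round $i$ is
\begin{equation}\label{eq:stages}
u=p_i(t)-\kappa v_i(t)\big[\langle z,e^{tS}\ell_i\rangle-b_i(t)\big],\qquad\text{then}\qquad u=q_i(t).
\end{equation}
This defines $a$ and $L$. They are smooth, and $\|a\|\leq\delta+O(\kappa)$, $\|L\|=O(\kappa)$.

Since $P$ commutes with $e^{tS}$, the semigroup $e^{t(S-\lambda P)}=e^{tS}e^{-\lambda tP}$ is contractive. Thus $E$ is subadditive over consecutive intervals. This semigroup differs from $e^{tS}$ by at most $\kappa$ in norm when $t\leq T$.

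\emph{Step 2: Part of a stage.} On a subinterval of a stage, the input differs by $O(\kappa)$ in $L^1$ from a pulse of size at most $\delta$. We compare with the response to that pulse by \eqref{eq:E2}. On this subinterval,
\begin{equation}\label{eq:partial}
E\leq2\delta+c(\beta+c\delta)+O(\kappa)\leq4c^2\beta+O(\kappa).
\end{equation}

\emph{Step 3: Complete rounds and periods.} The input vanishes during the last $\tau-\tau^\circ$ units of time of each stage. Hence $\|x\|\leq\kappa^2$ at the end of each stage contained in $[s,t]$. Call a round or a period \emph{prepared} if it lies in $[s,t]$ together with the stage that precedes it.

Consider a prepared round $i$, with time counted from its beginning, and let $\alpha\triangleq\langle z(0),\ell_i\rangle$. During the first stage, \eqref{eq:E2} gives $z(t)=e^{tS}z(0)+z_{p_i}(t)+O(\kappa)$. Inserting this in \eqref{eq:stages} shows that $u=p_i-\kappa\alpha v_i+O(\kappa^2)$ in $L^1$. A second use of \eqref{eq:E2}, together with \eqref{eq:Jest} and the boundedness of $\alpha$, yields
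\[
e^{-\tau S}z(\tau)=z(0)+J(p_i-\kappa\alpha v_i)+O(\kappa^2)=z(0)+J(p_i)-\kappa\alpha d_i+o(\kappa).
\]
Likewise, $e^{-2\tau S}z(2\tau)=e^{-\tau S}z(\tau)+e^{-\tau S}J(q_i)+O(\kappa^2)$. By \eqref{eq:return} and the choice of $q_i$,
\begin{equation}\label{eq:round}
e^{-2\tau S}z(2\tau)=z(0)-\kappa\langle z(0),\ell_i\rangle d_i+o(\kappa).
\end{equation}
In particular, $E=O(\kappa)$ on a prepared round. On a prepared period, we compose the $m$ identities \eqref{eq:round} and use \eqref{eq:return} again:
\[
e^{-TS}z(T)=z(0)-\kappa\sum_{i=1}^m\langle z(0),\ell_i\rangle d_i+o(\kappa).
\]
Since $e^{-\kappa P}=I-\kappa P+O(\kappa^2)$, it follows from \eqref{eq:approxP} that $E\leq2\kappa\delta/5$ on a prepared period when $\kappa$ is small.

\emph{Step 4: Conclusion.} The interval $[s,t]$ splits into at most five subintervals of stages, at most $2m$ prepared rounds and at most $5/\kappa$ prepared periods. Hence $E(s,t)\leq20c^2\beta+2\delta+O(\kappa)$. This is at most $K\beta$ for small $\kappa$.
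\end{proof}

The feedback $a+Lz$ does not vanish at $z=0$, so it has to be cut off. Where the cut-off lies strictly between $0$ and $1$, the cancellation between $p_i$ and $q_i$ is lost, and we know nothing about the direction in which $z$ moves. For this reason we use only cut-offs that depend on $\|z\|$.

\begin{lem}[Radial cut-off]\label{lem:wall}
Keep the data of Proposition~\ref{prop:damp}, and let $0<r<R'\leq R$, $\delta\leq\beta\leq\rho$ and $0\leq\lambda(t-s)\leq5$. Consider a solution on $[s,t]$ along which $\|x\|\leq\beta$, and whose input equals $a+Lz$ whenever $r\leq\|z\|\leq R'$. Suppose that $\max\{\|z(s)\|,r\}+K\beta<R'$. Then \eqref{eq:shadow} holds or $\|z(t)\|\leq r+K\beta$. In both cases, $\|z(t)\|\leq\max\{\|z(s)\|,r\}+K\beta$.
\end{lem}

\begin{proof}
Let $t'\leq t$ be such that $\|z\|\leq R'$ on $[s,t']$. If $\|z\|>r$ on $[s,t']$, then Proposition~\ref{prop:damp} applies on this interval. Otherwise, it applies from the last time at which $\|z\|\leq r$, and gives $\|z(t')\|\leq r+K\beta$. In both cases $\|z(t')\|<R'$. By continuity, we can take $t'=t$.
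\end{proof}

Fix a smooth radial function $\sigma:X\to[0,1]$, equal to $1$ for $\|x\|\leq\rho/2$ and to $0$ for $\|x\|\geq\rho$. Our feedback laws have the form
\begin{equation}\label{eq:feedback}
u=\sigma(x)k(t,z),
\end{equation}
where $k$ is continuous and, for a prescribed $\eps>0$,
\begin{equation}\label{eq:small}
\|k(t,z)\|\leq\eps\min\{1,\|z\|\},\qquad\|k(t,z)-k(t,z')\|\leq\eps\|z-z'\|.
\end{equation}
The closed loop is then a locally Lipschitz perturbation of a linear system in the variables $[x,\eta]$, so it has unique maximal mild solutions.

\begin{theo}[Global stabilization]\label{th:main}
Under Assumptions~\ref{as:x} and~\ref{as:z}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $\eps>0$ there is $r>0$ such that each state $[0,z_0]$ with $\|z_0\|<r$ can be driven asymptotically to the origin by a measurable input, with $\|u\|_\infty\leq\eps$ and $\|z\|_\infty\leq\eps$.
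\item The cascade is pulse-controllable.
\item For every $\eps>0$ there is $k\in\C^\infty(\R^+\times Y,U)$ satisfying \eqref{eq:small} such that the origin is globally asymptotically stable for \eqref{eq:cascade}--\eqref{eq:feedback}. More precisely, every solution, from any initial time $s\geq0$, is global and tends to $0$. Moreover, there are $M,r>0$, independent of $s$, such that $\sup_{t\geq s}\|[x,z](t)\|\leq M\|[x,z](s)\|$ whenever $\|[x,z](s)\|\leq r$.
\end{enumerate}
\end{theo}

We call the cascade \emph{stabilizable} when these properties hold. Property (i) follows from the existence of any locally stabilizing controller whose output is small near the equilibrium, uniformly in time. So discontinuous or dynamic controllers of this kind stabilize no further cascade.

\begin{proof}
Clearly (iii) implies (i). Assume (i), with $\eps\leq\rho/c$ and $r\leq\eps$, and let $u$ be the input associated with $z_0$. The response to $u$ from the origin has the same $x$-component, and its $z$-component is $z(t)-e^{tS}z_0$. Truncate $u$ at a large time $T$. Since $[x,z](T)\to0$, it follows from \eqref{eq:E2} that the truncated input has size at most $3\eps$ and that its net effect tends to $-z_0$. Approximating it in $L^1$ by pulses bounded by $\eps$, we get $-z_0\in\Rc_{4\eps}$. This proves (ii). We now assume (ii) and prove (iii).

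\emph{Step 1: The feedback.} Let $P_n$, $n\geq1$, be the orthogonal projections onto increasing finite-dimensional $S$-invariant subspaces with dense union. Let $r_n\triangleq2^{-n}$ and $\delta_n\triangleq\gamma r_n$, where $0<\gamma\leq\min\{\eps/5,\rho/(4c)\}$. We define times $t_n$ recursively, starting from $t_1\triangleq0$.

Given $t_n$, apply Proposition~\ref{prop:damp} with $P_n$, $\delta_n$ and $R_n\triangleq8+t_n^2$. This yields $T_n,\lambda_n,a_n,L_n$. Choose $t_{n+1}\in t_n+T_n\Z$ with $4\leq\lambda_n(t_{n+1}-t_n)\leq5$; in particular $t_{n+1}-t_n\geq1$. Let $\chi_n:\R\to[0,1]$ be smooth, supported in $(r_n,R_n)$, equal to $1$ on $[2r_n,R_n/2]$, and such that $|\chi_n'|\leq2/r_n$. On the \emph{window} $[t_n,t_{n+1}]$, set
\[
k(t,z)\triangleq\chi_n(\|z\|)\big[a_n(t-t_n)+L_n(t-t_n)z\big].
\]
Then $k$ is smooth, satisfies \eqref{eq:small}, and is bounded by $2\delta_n\leq\gamma$ on window $n$.

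\emph{Step 2: The $x$-component.} We have $u=0$ as long as $\|x\|>\rho$. By Assumption~\ref{as:x}, $x$ reaches the closed ball of radius $\rho$ in finite time. By Lemma~\ref{lem:est}, the solution is then global, $\|z(t)\|=O(1+t)$, and $\|x\|\leq\rho/2$ from some time on.

Suppose that $\|x\|\leq\rho/2$ on $[s,+\infty)$, where $s$ lies in window $N$. Then $\sigma(x)=1$ there. For $n\geq N$, let $\beta_n$ be the maximum of $\delta_n$ and of $\|x\|$ on $[t_n,t_{n+1}]\cap[s,+\infty)$, and let $e_n\triangleq2r_n+K\beta_n$. The windows have length at least $1$, so \eqref{eq:E1} gives
\[
\beta_n\leq ce^{-\mu(n-N-1)}\|x(s)\|+2c\sum_{j=N}^ne^{-\mu(n-j-1)}\delta_j.
\]
Consequently, with a constant $M_1$ independent of $s$ and of the solution,
\begin{equation}\label{eq:summable}
\sum_{n\geq N}e_n\leq M_1(\|x(s)\|+r_N).
\end{equation}

\emph{Step 3: Attractivity.} Since $\|z(t_n)\|=O(1+t_n)$, Lemma~\ref{lem:wall} applies on window $n$ for all large $n$, with $r=2r_n$ and $R'=R_n/2$. The projections $P_j$ commute with each other and with $e^{tS}$. Both alternatives of the lemma therefore give
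\begin{align*}
\|P_jz(t_{n+1})\|&\leq e^{-4}\|P_jz(t_n)\|+e_n&&\text{for }j\leq n,\\
\|(I-P_j)z(t_{n+1})\|&\leq\|(I-P_j)z(t_n)\|+e_n&&\text{for all }j.
\end{align*}
The first inequality shows that $P_jz(t_n)\to0$ for each $j$. By the second one, for all large $N'$ and all $j$,
\[
\limsup_{n\to\infty}\|z(t_n)\|\leq\|(I-P_j)z(t_{N'})\|+\sum_{n\geq N'}e_n.
\]
Letting $j\to\infty$ and then $N'\to\infty$, we find that $z(t_n)\to0$. On window $n$ we have $\|z\|\leq\|z(t_n)\|+e_n$ and $\|x\|\leq\beta_n$. Hence $[x,z](t)\to0$.

\emph{Step 4: Stability.} Let $\alpha\triangleq\|x(s)\|+\|z(s)\|$ be small and positive. The solution with $u=0$ satisfies $\|x\|\leq c\alpha$ and $\|z\|\leq c\alpha$. It solves the closed loop during all windows with $r_n\geq c\alpha$, so it coincides with the closed-loop solution there. Let $N$ be the first window that meets $[s,+\infty)$ and has $r_N<c\alpha$.

From this window on, $\|u\|\leq2\gamma c\alpha$. By \eqref{eq:E1}, $\|x\|$ is bounded by a fixed multiple of $\alpha$, hence by $\rho/2$. We apply \eqref{eq:summable} from time $\max\{s,t_N\}$, and then Lemma~\ref{lem:wall} on the successive windows. This gives $\|z\|\leq c\alpha+\sum_{n\geq N}e_n\leq(1+2M_1)c\alpha$. For small $\alpha$, this bound also ensures by induction that the lemma is applicable on each window.
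\end{proof}

In this construction the gain fades as $t\to+\infty$. When $Y$ is finite-dimensional, all scales can instead be served recurrently. Denote by $\{\mathcal T_t\}_{t\geq0}$ the semiflow of $\dot x=Ax+f(x)$.

\begin{theo}[Uniform global stabilization]\label{th:uniform}
Let Assumptions~\ref{as:x} and~\ref{as:z} hold, let the cascade be stabilizable, and let $\dim Y<\infty$. Suppose that, for each bounded set $\mathcal B\subset X$, the function $t\mapsto\sup_{x\in\mathcal B}\|\mathcal T_tx\|$ is bounded and tends to $0$. Then for every $\eps>0$ there is a continuous $k:\R\times Y\to U$ such that:
\begin{enumerate}[label=(\roman*)]
\item $k$ satisfies \eqref{eq:small}, is smooth for $z\neq0$, and is a uniform limit of time-periodic maps;
\item the origin is uniformly globally asymptotically stable for \eqref{eq:cascade}--\eqref{eq:feedback}.
\end{enumerate}
\end{theo}

The hypothesis on $\mathcal T_t$ follows from \cite[Assumption 1]{VBP23}.

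\begin{proof}
\emph{Step 1: Shells and windows.} For $n\in\Z$, set
\[
r_n\triangleq16^n,\qquad\beta_n\triangleq\min\Big\{\frac\rho2,\frac{r_{n-1}}{4K}\Big\},\qquad\delta_n\triangleq\gamma2^{-|n|}\beta_{n-1},
\]
where $0<\gamma\leq1/(8c^2)$. Apply Proposition~\ref{prop:damp} with $P=I$, $\delta_n$ and $R=\max\{1,8r_n\}$. This yields $T_n,\lambda_n,a_n,L_n$. Choose $\Theta_n\in T_n\Z$ with $4\leq\lambda_n\Theta_n\leq5$. Let $\chi_n:\R\to[0,1]$ be smooth, supported in the \emph{shell} $(2r_{n-1},r_{n+1}/2)$, equal to $1$ on $[3r_{n-1},6r_n]$, and such that $|\chi_n'|\leq2/r_{n-1}$. Only consecutive shells overlap.

Let $\Pi_n$ be a power of two not smaller than $\sum_{|j-n|\leq2}\Theta_j$. Set $\theta_n\triangleq0$ for even $n$, and $\theta_n\triangleq\max\{\Theta_{n-1},\Theta_{n+1}\}$ for odd $n$. The \emph{windows} of shell $n$ are the translates of $[\theta_n,\theta_n+\Theta_n]$ by $\Pi_n\Z$. Reducing modulo $\min\{\Pi_n,\Pi_{n+1}\}$, we see that the windows of shells $n$ and $n+1$ have disjoint interiors.

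On a window of shell $n$ that begins at $t'$, let $k_n(t,z)\triangleq\chi_n(\|z\|)[a_n(t-t')+L_n(t-t')z]$. Let $k_n\triangleq0$ outside these windows, and set $k\triangleq\sum_{n\in\Z}k_n$. At most one term is nonzero at each point. The series converges uniformly, and its finite partial sums are periodic. Property (i) holds if $\gamma$ is small enough.

\emph{Step 2: Descent by one scale.} Let $\Omega_n\triangleq\{[x,z]:\|x\|\leq\beta_n/(2c),\ \|z\|\leq r_n\}$, and choose $t_*$ with $e^{-\mu t_*}\leq1/(32c)$. We claim that a solution that is in $\Omega_n$ at time $s$ satisfies $\|x\|\leq\beta_n$ and $\|z\|<2r_n$ for all $t\geq s$, and visits $\Omega_{n-1}$ within time $t_*+2\Pi_n+2\Pi_{n-1}$.

We first work up to the first time at which $\|z\|=2r_n$. Until then, only shells $j\leq n$ contribute, so $\|u\|\leq\beta_{n-1}/(4c^2)$. By \eqref{eq:E1},
\begin{equation}\label{eq:xshell}
\|x(t)\|\leq\tfrac12e^{-\mu(t-s)}\beta_n+\beta_{n-1}/(4c)\leq\beta_n.
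\end{equation}
In particular $\sigma(x)=1$. Put $\Delta\triangleq K\beta_n\leq r_{n-1}/4$. We use two facts.
\begin{enumerate}[label=(\alph*)]
\item If $u=0$ whenever $\|z\|>b$ on $[t',t]$, then $\|z(t)\|\leq\max\{\|z(t')\|,b\}+\Delta$. This follows from \eqref{eq:E2}, applied from the last time at which $\|z\|\leq b$, or from $t'$ if there is none.
\item Let $[t',t]$ lie in a window of shell $j\in\{n-1,n\}$, with $\|z(t')\|\leq4r_j$. By Lemma~\ref{lem:wall}, $\|z(t)\|\leq\max\{\|z(t')\|,3r_{j-1}\}+\Delta$. If $[t',t]$ is the complete window, then $\|z(t)\|\leq3r_{j-1}+\Delta$, because $4e^{-4}<3/16$.
\end{enumerate}

Between the windows of shell $n$, fact (a) applies with $b=r_n/2$. The solution goes through at most one incomplete window of shell $n$, one gap, and then a complete window. During this time $\|z\|\leq r_n+3\Delta<2r_n$. At the end of the complete window, $\|z\|\leq3r_{n-1}+\Delta\leq r_n$, so the argument can be repeated. Hence $\|z\|$ never reaches $2r_n$. Moreover, $\|z\|\leq3r_{n-1}+\Delta$ at the end of every complete window of shell $n$.

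Take the first window of shell $n$ that begins after $s+t_*$, and then the first window of shell $n-1$ that follows it. Let $t'$ be the beginning of the latter. Between the end of the last preceding window of shell $n$ and $t'$, both shells are inactive. By (a) with $b=r_{n-1}/2$, we get $\|z(t')\|\leq3r_{n-1}+2\Delta\leq4r_{n-1}$. By (b), $\|z\|\leq3r_{n-2}+\Delta\leq r_{n-1}$ at the end of this window. At that time $\|x\|\leq\beta_{n-1}/(2c)$, by \eqref{eq:xshell} and $\beta_n\leq16\beta_{n-1}$. The claim is proved.

\emph{Step 3: Conclusion.} The claim gives uniform stability, as well as uniform boundedness and uniform attractivity from each $\Omega_n$. Now let the initial state range over a bounded set. By the hypothesis on $\mathcal T_t$, the component $x$ reaches the closed ball of radius $\rho$ within a uniform time. Since $\|u\|\leq\rho/(8c^2)$, it satisfies $\|x\|\leq\rho/(4c)$ after a further uniform time. By \eqref{eq:eta} and Lemma~\ref{lem:est}, the state is uniformly bounded in the meantime. It is then in some $\Omega_n$, with $n$ depending only on the bounded set.
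\end{proof}

\begin{rem}\label{rem:ISS}
The factor $\sigma$ serves only to bring $x$ near the origin. If \eqref{eq:x} is input-to-state stable, this happens for every small enough input. Both theorems then hold with $\sigma\equiv1$, so that only $z$ has to be measured.
\end{rem}

\section{Nonlinear non-resonance conditions}\label{sec:test}

Pulse-controllability involves all modes at once. We now reduce it to a condition on single modes.

\begin{defi}
A mode $\psi$ is \emph{resonant} if there is $\eps>0$ such that $\langle J(u),\psi\rangle\leq0$ for all pulses with $|u|_*\leq\eps$.
\end{defi}

A pulse-controllable cascade has no resonant mode. If $\psi$ has frequency $\omega>0$, a delay of $\pi/\omega$ changes the sign of $\langle J(u),\psi\rangle$. Resonance then means that this quantity vanishes for all small pulses.

To compare with forwarding, suppose that $S$ is bounded and that $\M\in\C^1(X,Y)$ solves the nonlinear Sylvester equation of \cite{VBP23}, with $\M(0)=0$. Differentiating $z-\M(x)$ gives
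\[
J(u)=-\int_0^{+\infty}e^{-tS}\,\d\M(x_u)g(x_u)u\,\d t.
\]
The range condition uses $\d\M(x)g(x)$ only at $x=0$, whereas our test uses it along small trajectories.

\begin{theo}[Finitely many modes]\label{th:finite}
Let Assumptions~\ref{as:x} and~\ref{as:z} hold, with $\dim Y<\infty$. The cascade is stabilizable if and only if no mode is resonant.
\end{theo}

\begin{proof}
Suppose that no mode is resonant, and let $\eps>0$. We claim that the convex cone generated by $\Rc_\eps$ is $Y$. Otherwise there is $y\neq0$ with $\langle w,y\rangle\leq0$ for all $w\in\Rc_\eps$. Write $y=\sum_\omega y_\omega$, where $y_\omega$ is the component of frequency $\omega$. By invariance of $\Rc_\eps$, the trigonometric polynomial $t\mapsto\langle w,e^{tS}y\rangle$ is nonpositive. Its mean is $\langle w,y_0\rangle$. If $y_0\neq0$, then $y_0$ is resonant. If $y_0=0$, the polynomial vanishes identically, and every nonzero $y_\omega$ is resonant. Both cases are excluded, which proves the claim.

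Let $w\in Y$ and $n\triangleq\dim Y$. By Carath\'eodory's theorem, $w=\sum_{i=1}^n\alpha_iw_i$ with $\alpha_i\geq0$ and $w_i\in\Rc_\eps$. Let $\theta$ increase from $0$ to $1$, and add one copy of $w_i$ each time $\theta\alpha_i$ reaches a positive integer. All partial sums lie within $n\eps$ of the segment $[0,w]$, and the last one lies within $n\eps$ of $w$. By Lemma~\ref{lem:chain}, the distance from $w$ to $\Rc_{\eps'}$ is at most $n\eps$ whenever $\eps'>\|w\|+(n+1)\eps$. Letting $\eps\to0$ shows that $\Rc_{\eps'}$ contains the open ball of radius $\eps'$.
\end{proof}

The rounding error $n\eps$ in this proof is not controlled in infinite dimension. There we use analyticity instead. Suppose that $f$, $g$ and $h$ are given near $0$ by convergent power series. As shown in Appendix~\ref{sec:app}, there is $\rho_1>0$ such that, for all $u\in\C_c^\infty$,
\begin{equation}\label{eq:series}
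J(su)=\sum_{j\geq1}s^jJ_j(u)\qquad\text{whenever }|s|\,\|u\|_\infty<\rho_1.
\end{equation}
The Volterra terms $J_j(u)$ are computed by solving linear equations one after another. For instance, let $\d h(0)$ be absorbed into $C$, let $Q_2$ be the quadratic part of $H$, and let $\dot x_1=Ax_1+g(0)u$ with $x_1(0)=0$. Then
\[
J_1(u)=-\int_0^{+\infty}e^{-tS}\M_0g(0)u\,\d t,\qquad J_2(u)=\int_0^{+\infty}e^{-tS}Q_2(x_1,u)\,\d t.
\]

\begin{theo}[Infinitely many modes]\label{th:analytic}
Let Assumptions~\ref{as:x} and~\ref{as:z} hold, and let $f,g,h$ be analytic near $0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that for each mode $\psi$ there is $u\in\C_c^\infty$ such that the sequence $(\langle J_j(u),\psi\rangle)_{j\geq1}$ is not identically zero and its first nonzero term is positive. Then the cascade is stabilizable.
\item Suppose that $S$ is injective, or that $f,h$ are odd and $g$ is even. Then the cascade is stabilizable if and only if no mode is resonant. This holds if and only if for each mode $\psi$ there are $j\geq1$ and $u\in\C_c^\infty$ with $\langle J_j(u),\psi\rangle\neq0$.
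\end{enumerate}
\end{theo}

\begin{proof}
(i) Define
\[
\K\triangleq\{w\in Y:\ \alpha w\in\Rc_\eps\text{ whenever }\alpha\geq0\text{ and }\eps>\alpha\|w\|\}.
\]
This is a closed cone, invariant under $e^{tS}$. It suffices to prove that $\K=Y$. We use the following criterion, where $j\geq1$ and $b>0$:
\begin{equation}\label{eq:tangent}
w(s)\in\Rc_{bs}\text{ for small }s>0\quad\text{and}\quad s^{-j}w(s)\to w\qquad\Longrightarrow\qquad w\in\K.
\end{equation}
Indeed, let $\eps>\alpha\|w\|$. By Lemma~\ref{lem:chain}, the sum of $\lfloor\alpha s^{-j}\rfloor$ copies of $w(s)$ belongs to $\Rc_\eps$ for small $s$, and this sum tends to $\alpha w$.

For $w',w''\in\K$, Lemma~\ref{lem:chain} allows us to apply \eqref{eq:tangent} to $w(s)=s(w'+w'')$. Thus $\K$ is convex, and $N\triangleq\K\cap(-\K)$ is a closed subspace invariant under $e^{tS}$. Let $Q$ be the orthogonal projection onto $N^\perp$.

Fix $u\in\C_c^\infty$. The pulse $su$ has size $O(s)$. The vector $(Q-I)J(su)$ lies in $N\subset\K$ and has norm $O(s)$. By Lemma~\ref{lem:chain}, $QJ(su)\in\Rc_{bs}$ for some $b$ and all small $s>0$. It then follows from \eqref{eq:series} and \eqref{eq:tangent} that
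\begin{equation}\label{eq:leading}
\text{the first nonzero term of }(QJ_j(u))_{j\geq1},\text{ if there is one, belongs to }\K\setminus N.
\end{equation}

Suppose that $\K\neq N$. Let $(y_n)_{n\geq1}$ be dense in the unit ball of the polar cone $\{y:\langle w,y\rangle\leq0\text{ for all }w\in\K\}$, and set $y\triangleq\sum_n2^{-n}y_n$. By the bipolar theorem, $\langle\cdot,y\rangle$ vanishes on $N$ and is negative on $\K\setminus N$. Let $\psi$ be the orthogonal projection of $y$ onto $\ker S$. Then $\langle w,\psi\rangle$ is the mean of the almost periodic function $t\mapsto\langle w,e^{tS}y\rangle$. This function vanishes for $w\in N$. For $w\in\K\setminus N$ it is negative, so its mean is negative.

Hence $\psi$ is a mode, it is orthogonal to $N$, and $\langle\cdot,\psi\rangle<0$ on $\K\setminus N$. By \eqref{eq:leading}, for every $u$ the sequence $\langle J_j(u),\psi\rangle=\langle QJ_j(u),\psi\rangle$ either vanishes or has a negative first nonzero term. This contradicts the hypothesis.

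Therefore $\K=N$, and \eqref{eq:leading} shows that all $QJ_j(u)$ vanish. Since $Q$ commutes with $e^{tS}$, it maps each mode to a mode or to $0$. A mode in $N^\perp$ would contradict the hypothesis. So $Q$ vanishes on a basis of $Y$, and $\K=Y$.

(ii) A stabilizable cascade has no resonant mode. If $\psi$ is not resonant, there is a pulse with $\|u\|_\infty<\rho_1$ and $\langle J(u),\psi\rangle\neq0$. By \eqref{eq:series}, some $\langle J_j(u),\psi\rangle$ is nonzero. Finally, suppose that each mode has such a term. The signs of all the terms can be reversed, by a delay of $\pi/\omega$ if $S$ is injective, and by changing $u$ into $-u$ if the system is odd. So (i) applies.
\end{proof}

We close this section by showing that the almost periodic feedback of Theorem~\ref{th:uniform} cannot always be made periodic.

\begin{prop}[Periodic feedback is not enough]\label{prop:periodic}
The cascade
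\begin{equation}\label{eq:example}
\Big(\frac{\d}{\d t}+1\Big)^3p=u,\qquad\dot z=\ddot p^{\,2}-p^2\dot p^{\,2},
\end{equation}
with $x=[p,\dot p,\ddot p]\in\R^3$ and $z\in\R$, satisfies the hypotheses of Theorem~\ref{th:uniform}. It cannot be locally asymptotically stabilized by a time-periodic feedback that is continuous and locally Lipschitz in the state, whether static or with a finite-dimensional controller state.
\end{prop}

\begin{proof}
Fix a nonzero $\varphi\in\C_c^\infty$, and let $u$ be the input that produces $p(t)=\alpha\varphi(\nu t)$, where $0<\nu\leq1$. Then $|u|_*=O(\alpha)$ as $\alpha\to0^+$, and
\[
J(u)=\alpha^2\nu^3\int\ddot\varphi^{\,2}-\alpha^4\nu\int\varphi^2\dot\varphi^{\,2}.
\]
For small $\alpha$, this is positive if $\nu=1$ and negative if $\nu=\alpha^2$. By Theorem~\ref{th:finite}, the cascade is stabilizable.

Suppose that a $T$-periodic feedback makes the origin of the closed loop asymptotically stable. We use Horn's fixed point theorem \cite{Hor70} in the following form. Let $B_0\subset B_1\subset B_2$ be concentric balls of a Euclidean space, with $B_0,B_2$ closed and $B_1$ open. Let $\Phi$ be continuous on $B_2$. If, for some $m$, $\Phi^j(B_1)\subset B_2$ for $1\leq j<m$ and $\Phi^j(B_1)\subset B_0$ for $m\leq j<2m$, then $\Phi$ has a fixed point in $B_0$.

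By asymptotic stability, the period map satisfies these inclusions with a positive margin, for some arbitrarily small balls. They persist if a small constant $\delta>0$ is added to $\dot z$. The perturbed closed loop thus has a $T$-periodic solution with $|p|\leq2\pi/T$. Since $\dot p$ has zero mean, Wirtinger's inequality gives
\[
\int_0^T\ddot p^{\,2}\geq\Big(\frac{2\pi}T\Big)^2\int_0^T\dot p^{\,2}\geq\int_0^Tp^2\dot p^{\,2}.
\]
Hence $z(T)-z(0)\geq\delta T>0$, which is a contradiction.
\end{proof}

\section{Set-point output regulation in the mean}\label{sec:reg}

Let $S=0$, and replace \eqref{eq:z} by the integrator $\dot z=y-\yr$, where $y=Cx+h(x)$. Without the range condition, there may be no equilibrium at which $y=\yr$. The mean of the output can still be regulated, and no relation between $\dim U$ and $\dim Y$ is needed.

\begin{coro}
Let $S=0$, and let $k$ be given by Theorem~\ref{th:uniform}. For every $b>0$ there is $r>0$ with the following property. If $\|\yr\|<r$, every solution of the closed loop with integrator whose initial norm is at most $b$ is bounded. Consequently,
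\[
\frac1t\int_0^ty(\tau)\,\d\tau=\yr+\frac{z(t)-z(0)}t=\yr+O(1/t).
\]
\end{coro}

For unbounded $C$, the first equality defines the integral along mild solutions.

\begin{proof}
When $\yr=0$, there is $T>0$ such that solutions starting at any time with norm at most $b$ remain in a fixed bounded set and have norm at most $b/2$ after time $T$. The nonlinear terms of the closed loop are locally Lipschitz, uniformly in time. By Gr\"onwall's lemma, a small $\yr$ changes these solutions by at most $b/2$ over an interval of length $T$. It remains to iterate.
\end{proof}

\section{Applications to flexible structures}\label{sec:flex}

\paragraph*{Axial vibrations of a rotating beam}
We take the pre-stabilized beam of \cite[Section 5]{VBP23}, with unit length and viscous damping $\lambda_0>0$. Its angular error $\phi$ and its shifted deflection $v$ satisfy
\begin{equation}\label{eq:beam}
\begin{aligned}
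&v_{tt}+\lambda_0v_t+v_{\xi\xi\xi\xi}-\lambda_0\xi\dot\phi-\dot\phi^2(v-\xi\phi)=0,\\
&\ddot\phi=v_{\xi\xi}(0)-\phi-\dot\phi-\dot\phi\int_0^1vv_t\,\d\xi+(\phi\dot\phi-\lambda_0)\int_0^1\xi v_t\,\d\xi+u,\\
&v(0)=v_{\xi\xi}(1)=v_{\xi\xi\xi}(1)=0,\qquad v_\xi(0)=\phi.
\end{aligned}
\end{equation}
It is shown there that $x=[v,\phi,v_t,\dot\phi]$ solves an equation of the form \eqref{eq:x} in the energy space, with $g(x)u=Bu\triangleq[0,0,0,u]$ and $f$ a continuous polynomial. It is also shown that the free solutions decay exponentially, uniformly on bounded sets. We move the linear part of $f$ into $A$. Differentiating the decay estimate at the origin shows that $e^{tA}$ is exponentially stable. So Assumption~\ref{as:x} holds.

We add the integrator of \cite{VBP23} and an undamped axial displacement $W$, driven by the centrifugal force:
\begin{equation}\label{eq:axial}
\dot z_0=\phi,\qquad W_{tt}=W_{\xi\xi}+\xi\dot\phi^2,\qquad W(0)=W_\xi(1)=0.
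\end{equation}
This one-way model neglects the Coriolis terms and the action of $W$ on the beam. Here $z=[z_0,W,W_t]$ is measured in the energy norm, and Assumption~\ref{as:z} holds. The linearization has no influence at all on $W$.

\begin{coro}
The cascade \eqref{eq:beam}--\eqref{eq:axial} is stabilizable, in the sense of Theorem~\ref{th:main}, by the single torque $u$.
\end{coro}

\begin{proof}
We check the hypothesis of Theorem~\ref{th:analytic}(i). Since $C$ is bounded, $J(u)=\int_0^{+\infty}e^{-tS}[Cx_u+h(x_u)]\,\d t$. The static gain from $u$ to $\phi$ is $1$, the steady state being $\phi=u$, $v=u\xi$. So the $z_0$-component of $J_1(u)$ is $\int u\,\d t$, which takes both signs. This settles the modes in $\ker S$.

The other frequencies are $\omega=(n+1/2)\pi$, $n\geq0$. Each corresponds to a plane on which $e^{tS}$ acts by rotations, and $\int_0^1\xi\sin(\omega\xi)\,\d\xi=(-1)^n/\omega^2\neq0$. Let $y_u$ be the angular velocity of the linearized beam. The component of $J_1(u)$ in that plane is zero. The component of $J_2(u)$ is nonzero if and only if $\int e^{-i\omega t}y_u(t)^2\,\d t\neq0$. In that case a delay turns it in any desired direction.

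Suppose that this integral vanishes for all $u$, and let $G(s)\triangleq B^*(s-A)^{-1}B$. By polarization and Parseval's identity,
\[
\int_\R G(i\nu)G(i\omega-i\nu)\,\hat u(\nu)\,\hat u'(\omega-\nu)\,\d\nu=0\qquad\text{for all }u,u'\in\C_c^\infty.
\]
By translation and density, this extends to all $u,u'\in L^2(\R)$. Hence $G(i\nu)G(i\omega-i\nu)\equiv0$. This is impossible, because $G$ is holomorphic on a half-plane containing the imaginary axis and $sG(s)\to1$ as $s\to+\infty$.
\end{proof}

\paragraph*{A wave equation with a moving source}
On the torus $\R^n/2\pi\Z^n$, $n\geq2$, consider
\begin{equation}\label{eq:wave}
\dot x=-x+u,\qquad W_{tt}=\Delta W+\Phi(\xi-xe)-\Phi(\xi),
\end{equation}
where $x,u\in\R$ and $z=[W,W_t]$ lies in the energy space of functions with zero mean. Thus a fixed load $\Phi$ is displaced along the direction $e\in\R^n$, and $W$ is the deviation from the static deflection. The eigenvalues of the Laplacian have unbounded multiplicities. No finite number of inputs acting linearly could stabilize this wave equation.

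\begin{coro}
Suppose that $\Phi$ is real analytic, that its Fourier coefficients $\hat\Phi_m$, $m\neq0$, are all nonzero, and that the components of $e$ are rationally independent. Then \eqref{eq:wave} is globally asymptotically stabilized by a smooth, arbitrarily small scalar feedback $u=k(t,z)$.
\end{coro}

\begin{proof}
The map $h(x)=[0,\Phi(\cdot-xe)-\Phi]$ is analytic and $S$ is injective. We apply Theorem~\ref{th:analytic}(ii) and Remark~\ref{rem:ISS}. Every $x\in\C_c^\infty$ is the response to some $u\in\C_c^\infty$, and
\[
J_j(u)=\frac1{j!}\int_0^{+\infty}x(t)^je^{-tS}h^{(j)}(0)\,\d t.
\]
Let $\psi$ be a mode of frequency $\omega$. Choose $t'>0$ such that the velocity component $\varphi$ of $e^{t'S}\psi$ is nonzero. Then $\langle h^{(j)}(0),e^{t'S}\psi\rangle$ is a nonzero multiple of $\sum_{|m|=\omega}(-im\cdot e)^j\hat\Phi_m\overline{\hat\varphi_m}$. The numbers $m\cdot e$ are distinct and nonzero. By the Vandermonde determinant, this sum is nonzero for some $j\geq1$. A nonzero $x\geq0$ supported close to $t'$ then gives $\langle J_j(u),\psi\rangle\neq0$.
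\end{proof}

\section{Concluding remarks}

Under Assumptions~\ref{as:x} and~\ref{as:z}, global stabilization of \eqref{eq:cascade} with small inputs is equivalent to a local open-loop property. That property reduces to a test on single modes when there are finitely many of them, and when the system is analytic and is either odd or has no zero frequency. The linear condition used in forwarding corresponds to the first term of this test.

The feedback laws are built to establish existence, and they may act very slowly. We give no decay rate, and for infinite-dimensional $Y$ we do not prove that attractivity is uniform in the initial time. For infinite-dimensional $Y$, we also leave open whether the absence of resonant modes suffices outside the cases covered by Theorem~\ref{th:analytic}. Finally, the recurrence property \eqref{eq:rec} is essential to our proofs, so operators $S$ with continuous spectrum would need a different argument.

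\appendix

\section{Additional material for the proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $\|e^{tA}\|\leq Me^{-2\mu t}$ with $M\geq1$. By Assumption~\ref{as:x}, there is $r>0$ such that, for $\|x\|\leq r$ and $\|u\|\leq r$, the map $f(x)+g(x)u$ is $(\mu/M)$-Lipschitz in $x$. On this set it is also $b$-Lipschitz in $u$ for some $b$. As long as both solutions stay in this set, Duhamel's formula and Gr\"onwall's lemma give
\[
\|\tilde x(t)\|\leq Me^{-\mu(t-s)}\|\tilde x(s)\|+Mb\int_s^te^{-\mu(t-\tau)}\|\tilde u(\tau)\|\,\d\tau.
\]
Comparison with the zero solution shows that they do stay in it if $\rho M(1+b/\mu)<r$. This proves \eqref{eq:E1}. It also bounds $\|\tilde x\|_{L^1(s,t)}$ and $\|\tilde x(t)\|$ by a constant times $\|\tilde x(s)\|+\|\tilde u\|_{L^1(s,t)}$. Since $H$ is Lipschitz on the same set and $e^{tS}$ is an isometry, \eqref{eq:E2} follows from \eqref{eq:eta} and $z=\eta+\M_0x$, after enlarging $c$.
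\end{proof}

\begin{proof}[Proof of \eqref{eq:series}]
The power series extend $f$, $g$ and $h$ holomorphically to a ball of the complexification of $X$. The preceding proof applies there, with a smaller radius $\rho_1\leq\rho/c$ in place of $\rho$. For complex $s$ with $|s|\,\|u\|_\infty<\rho_1$, the solution $x_{su}$ is the uniform limit of its Picard iterates, so it is holomorphic in $s$. It decays exponentially, uniformly in $s$. Hence the integral in \eqref{eq:J} is holomorphic on this disc, and it vanishes at $s=0$.
\end{proof}

\end{document}
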